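\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\rt}{\mathrm{rt}}
\newcommand{\sv}{\mathrm{ss}}

\title{Envy-Free Pricing in Large Markets\\ When Buyers Break Their Own Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for envy-free pricing choose both the prices and the way in which indifferent buyers are divided among equally priced goods. A seller who only posts prices does not control the second choice. We ask how much this matters in the large markets of Anshelevich, Kar and Sekar, where a unit-demand buyer has the same value for each of the goods she desires. We assume that she desires at most $d$ goods, that values are bounded and atomless, that she picks uniformly at random among her cheapest desired goods, and that all demand must be served.

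With limited supply, the worst-case loss is exactly the harmonic number $H_d$. Every envy-free solution can be converted into prices that keep, up to an arbitrarily small error, a $1/H_d$ fraction of both its profit and its welfare, and this is tight even for unit supplies and identically distributed values. With doubly convex production costs and supply caps, the loss lies between $H_d$ and $\frac43H_d$. With general convex costs it lies between $d$ and $ed$. The three classes also differ computationally. For log-concave inverse demand with a common peak, the best profit obtainable by prices alone can be approximated within $3/2$ in the first class, has approximation threshold $\Theta(\log d)$ in the second unless $\mathrm P=\mathrm{NP}$, and is NP-hard to approximate within $n^{1-\eps}$ in the third when there are $n$ goods and $d$ is unrestricted.
\end{abstract}

\section{Introduction}

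How much of the performance of an envy-free pricing scheme is due to the prices? An envy-free solution consists of a price for each good and an allocation in which every buyer receives a good that she likes best at those prices~\cite{GHK}. If she likes several equally, the algorithm decides which one she gets. This is harmless when ties are rare, and one might expect a market with very many buyers to make them negligible.

In the large markets of Anshelevich, Kar and Sekar~\cite{AKS}, ties are the typical case. A buyer there has one value for all the goods she desires, so equal prices make an entire population indifferent at once. The $1.88$-approximation algorithm of~\cite{AKS} relies on this: it gives whole groups of goods a common price, and then divides the buyers among them by a min-cost flow. Its leading application is electric-vehicle charging, where the goods are time slots. A station that displays a tariff cannot tell each driver which of several equally cheap slots to take.

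For a small example, take two goods with supplies $1$ and $1/2$, and a large population that is happy with either. A seller who can direct buyers posts equal prices and sells $3/2$ units. If the buyers toss coins instead, equal prices must be high enough to protect the smaller good, and only one unit is sold. Unequal prices send everyone to the same good and do no better. In this paper we determine how large this loss can be, and how hard it is to find good prices in its presence.

\subsubsection*{Our Model}
We use the market of~\cite{AKS}. A seller produces $n$ goods at convex cost, subject to supply caps. There are finitely many types of infinitesimal buyers, and each type desires a set of at most $d$ goods. Values within a type follow a bounded, atomless distribution. We call the usual envy-free solutions \emph{routed}, because the seller routes the indifferent buyers. In a \emph{self-service} solution, each type divides equally among its cheapest desired goods, as it would if each buyer chose at random. Both kinds of solution are envy-free, so no buyer may be turned away from a good that she demands. The \emph{gap} of a market, for profit or for welfare, is the ratio of the routed optimum to the self-service optimum.

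We distinguish three nested classes of costs, all of which appear in~\cite{AKS}. Under \emph{limited supply}, production is free up to the cap. Under \emph{doubly convex} costs, the marginal cost is convex up to the cap and starts at zero. The third class consists of all \emph{convex} costs. Some results also use the demand assumptions of~\cite{AKS}: every inverse demand function is log-concave (called MHR there), and all types have the same highest value (uniform peaks).

\subsection{Our Results}
Let $H_d=1+\frac12+\dots+\frac1d$. Table~\ref{tab} summarizes the results. The self-service optimum is a supremum, and our guarantees hold up to an arbitrarily small additive error. Running times assume Lipschitz demand functions; see Section~\ref{sec:eff}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|cc|c}
 & Worst-case gap & \multicolumn{3}{c}{Approximating the self-service optimum}\\
Costs & (profit or welfare) & welfare & profit & NP-hardness (both)\\ \hline
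Limited supply & $H_d$ & $1$ & $\frac32\,^{*}$ & \\[2pt]
Doubly convex & in $[H_d,\frac43H_d]$ & $\frac43H_d$ & $\frac43H_d\,^{*}$ & $H_d-o(1)$\\[2pt]
Convex & in $[d,ed]$ & $ed$ & $ed$ & $n^{1-\eps}$ ($d$ unrestricted)
\end{tabular}
\caption{Starred entries assume MHR demand, uniform peaks and $d\ge2$. All lower bounds hold even with MHR demand and uniform peaks. The $o(1)$ is as $d\to\infty$.}
\label{tab}
\end{table}

Our main result is that \emph{with limited supply, the worst-case gap is exactly $H_d$}. Any routed solution can be converted into a single self-service solution with a $1/H_d$ fraction of its profit and of its welfare (Theorem~\ref{thm:convert}). This needs neither MHR demand nor uniform peaks. Alternatively, the seller can keep her prices, up to arbitrarily small changes, if she can produce $H_d$ times as much of each good (Theorem~\ref{thm:overload}). Both bounds are tight for a charging station with identical time slots and a steady stream of identical customers (Theorem~\ref{thm:tight}).

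The cost class has a much stronger effect here than in the routed problem, where the factor $1.88$ holds for all convex costs. Under the same demand assumptions, we obtain a constant factor for limited supply (Theorem~\ref{thm:limited}). Once some goods have quadratic costs, it is NP-hard to beat $H_d-o(1)$ (Theorem~\ref{thm:hard1}). Linear costs with supply caps make the problem as hard as independent set (Theorem~\ref{thm:hard2}). Thus the constant approximation of~\cite{AKS} cannot be achieved without routing, even against the weaker self-service benchmark, unless $\mathrm P=\mathrm{NP}$.

Finally, for MHR demand and doubly convex costs, the loss from ties does not multiply the other losses in pricing. With uniform peaks we pay only the larger of the two (Theorem~\ref{thm:peak}). If peaks differ by a factor $\Delta$, self-service prices extract an $\Omega(1/(H_d+\ln\Delta))$ fraction of the optimal routed welfare as profit (Theorem~\ref{thm:delta}).

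The harmonic upper bounds rest on two observations.
\begin{enumerate}
\item Tiny price differences let the seller rank the goods, with ties allowed, at no cost. An ascending-price procedure can find a good ranking by repeatedly discarding overloaded goods, in place of computing min-cost flows.
\item Whenever the price of a group of goods has had to rise, every nonempty subset of the group contained an overloaded good just before. This bounds the capacity of the group by $H_d$ times the demand for it.
\end{enumerate}

\subsection{Related Work}
Envy-free pricing was introduced by Guruswami et al.~\cite{GHK}. For large markets, \cite{AKS} gives the $1.88$-approximation for uniform peaks, and an $O(\log\Delta)$-approximation for unequal peaks and doubly convex costs. The sequel~\cite{AKS2} treats multi-minded buyers and wider classes of demand. In all three papers the algorithm chooses the allocation. Our procedure takes its ascending form and its markup rule from~\cite{AKS}. For a single good, related guarantees based on the highest value appear in~\cite{CPP,BCW}.

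The closest work on ties is by Hsu et al.~\cite{HMR}. They show that at minimal Walrasian prices the over-demand for a good can be linear in the number of buyers, even under uniformly random tie-breaking, and that it is at most one for generic valuations. The valuations in our markets are far from generic, and we optimize over all prices. Another line of work lets buyers arrive in sequence and lets goods sell out. There, static prices obtain half of the optimal welfare~\cite{FGL}. Under adversarial ties they cannot guarantee more than $2/3$, whereas dynamic prices are optimal for unit-demand buyers~\cite{CEFF}. Those outcomes need not be envy-free. Equal sharing together with an obligation to serve all demand is a standard assumption in Bertrand competition with convex costs~\cite{Das}. Equal splitting is also studied in shortest-path routing~\cite{FT}, where the designer controls a weight on every link; our seller controls only one number per good. We are not aware of earlier bounds on the gap studied here.

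Several of our tools come from other settings. The rule for discarding overloaded goods is the Shapley-value mechanism of Moulin and Shenker~\cite{MS}, with goods in the role of players. The harmonic sum in Lemma~\ref{lem:peel} is the potential of Hart and Mas-Colell~\cite{HM} for a coverage function; see also~\cite{RS}. Lemma~\ref{lem:least} follows the classical argument that ascending auctions find least prices~\cite{DGS}. The random choice in Theorem~\ref{thm:convex} adapts Balcan and Blum~\cite{BB}. Our first reduction was suggested by anchoring against unraveling~\cite{BKL}, and our second uses geometric scales as in Briest and Krysta~\cite{BK}.

\section{Model and Preliminaries}
There is a set $S$ of $n$ goods and a finite set $B$ of buyer types. A buyer of type $i$ wants one unit from a nonempty set $S_i\subseteq S$, where $|S_i|\le d$, and has the same value for every good in $S_i$.

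\medskip\noindent\textbf{Demand.}
Each type has a finite population. Let $D_i(z)$ be the mass of type $i$ with value at least $z\ge0$. Let $\lambda_i$ be the inverse demand function, so that $\int_0^x\lambda_i$ is the total value of the top $x$ buyers. The \emph{peak} $\lambda_i(0)\in(0,\infty)$ is the top of the support, and $V=\max_i\lambda_i(0)$. We assume throughout that $D_i$ is continuous; in particular $D_i(V)=0$. As in~\cite{AKS}, a type is \emph{MHR} if $\lambda_i$ is log-concave, and peaks are \emph{uniform} if $\lambda_i(0)=V$ for all $i$. The surplus of type $i$ at price $z$ is $\sigma_i(z)=\int_z^\infty D_i$, and
\begin{equation}\label{eq:value}
\int_0^x\lambda_i\le\sigma_i(z)+zx,\qquad\text{with equality if }x=D_i(z).
\end{equation}

\noindent\textbf{Costs.}
Good $t$ has a supply $Y_t\in(0,\infty)$ and a continuous, convex, non-decreasing cost $C_t$ on $[0,Y_t]$, with $C_t(0)=0$. A supply equal to the total population is in effect unlimited. We write $C(y)=\sum_tC_t(y_t)$. \emph{Limited supply} means that all $C_t$ are zero. A cost is \emph{doubly convex} if $C_t'$ is convex on $[0,Y_t]$ and $C_t'(0)=0$. In that case
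\begin{equation}\label{eq:dc}
C_t(sy)=s\int_0^yC_t'(su)\,du\le s^2C_t(y)\qquad\text{for }s\in[0,1].
\end{equation}
To treat both classes together, we set $\kappa=1$ for limited supply and $\kappa=\frac43$ for other doubly convex costs.

\medskip\noindent\textbf{Routed and Self-Service Solutions.}
For any vector $p$ indexed by goods, write $\bar p_i=\min_{t\in S_i}p_t$. A \emph{routed solution} $(p,x,y)$ has prices $p\ge0$ and demands $x_i=D_i(\bar p_i)$. It divides each $x_i$ among the cheapest goods of $S_i$ so that the resulting loads satisfy $y_t\le Y_t$. It is a \emph{self-service solution} if each $x_i$ is divided equally among all those goods. Profit and social welfare are
\[
\pi=\sum_i\bar p_ix_i-C(y),\qquad
\SW=\sum_i\int_0^{x_i}\lambda_i-C(y)=\pi+\sum_i\sigma_i(\bar p_i).
\]
Their suprema over routed solutions are $\pi^{\rt}$ and $\SW^{\rt}$, and over self-service solutions $\pi^{\sv}$ and $\SW^{\sv}$. Lowering a price above $V$ to $V$ changes no sale, so we take the prices of any given routed solution to be at most $V$.

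\medskip\noindent\textbf{Tiers.}
A \emph{tiered pricing} is an ordered partition $T_1,\dots,T_m$ of $S$ with prices $z_1\le\dots\le z_m$. Type $i$ goes to the first tier $T_j$ that meets $S_i$ and divides $D_i(z_j)$ equally over $S_i\cap T_j$. The pricing is \emph{feasible} if the loads respect the supplies. Its profit and welfare are defined as above.

\begin{lemma}\label{lem:tiers}
The profit and welfare of a feasible tiered pricing are simultaneously approached by self-service solutions.
\end{lemma}
\begin{proof}
Price $T_j$ at $z_j+j\delta$ with $\delta>0$. The cheapest goods of each type are then the ones it uses in the tiered pricing, and no load increases. Let $\delta\to0$ and use the continuity of $D_i$ and $C_t$.
\end{proof}

\noindent\textbf{Quotas.}
Our algorithm limits the load on each good by a quota. The \emph{standard quota} of good $t$ at a unit price $r>0$ is
\[
Q_t(r)=\frac1r\max_{0\le y\le Y_t}\bigl(ry-C_t(y)\bigr).
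\]
This function is continuous and non-decreasing, with values in $[0,Y_t]$. We extend it continuously to $r=0$. For limited supply, $Q_t\equiv Y_t$.

\begin{lemma}\label{lem:cost}
For doubly convex costs, if $y\le Q_t(r)$ then $C_t(y)\le(1-1/\kappa)\,ry$.
\end{lemma}
\begin{proof}
This is trivial for limited supply or $y=0$. Otherwise suppose first that $r>0$. Let $\hat y>0$ attain the maximum, and let $\gamma=C_t(\hat y)/(r\hat y)\in[0,1]$. Then $y\le Q_t(r)=(1-\gamma)\hat y$, so \eqref{eq:dc} gives
\[
C_t(y)\le(y/\hat y)^2\gamma r\hat y\le\gamma(1-\gamma)ry\le ry/4 .
\]
If $y\le Q_t(0)$, this holds for every $r>0$, and hence $C_t(y)=0$.
\end{proof}

\section{Large Markets with Limited Supply or Doubly Convex Costs}
We begin with a general procedure from which the upper bounds of this section follow. It raises a clock $r$ from $0$ towards $V$, and has three inputs:
\begin{itemize}
\item a \emph{release value} $\rho_t\in[0,V]$ for each good;
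\item a continuous, non-decreasing quota $Q_t:[0,V]\to[0,\infty)$ for each good, which is the standard quota unless we say otherwise;
\item a parameter $k\in(1,\infty]$, which sets the price at clock value $r$ to
$\phi(r)=r+(V-r)/k$.
\end{itemize}
The last formula is the stopping rule of~\cite{AKS}, with the clock in place of the marginal cost. For $k=\infty$, the price equals the clock.

The procedure maintains the set $R$ of goods not yet priced, and the set $U$ of types none of whose goods has been priced. A set $T\subseteq R$ \emph{fits} at $r$ if every $t\in T$ has $\rho_t\le r$ and
\begin{equation}\label{eq:fit}
\sum_{i\in U:\;t\in S_i}\frac{D_i(\phi(r))}{|S_i\cap T|}\le Q_t(r).
\end{equation}
Enlarging $T$ can only decrease the left side. A union of fitting sets therefore fits, and there is a largest one.

\begin{algorithm}[h]
\caption{Ascending Tiers}\label{alg}
\begin{algorithmic}[1]
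\STATE $r\gets0$, $R\gets S$, $U\gets B$.
\WHILE{$R\ne\emptyset$}
\STATE Raise $r$, if necessary, to the first value at which a nonempty subset of $R$ fits.
\STATE Make the largest fitting set $T$ the next tier. Set $r_t=r$ and $p_t=\phi(r)$ for $t\in T$.
\STATE Remove $T$ from $R$, and remove from $U$ every type $i$ with $S_i\cap T\ne\emptyset$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The value in line 3 exists, because fitting is a closed condition on $r$ and every set fits at $r=V$. The output is a tiered pricing. We write $x$ for its demands and $y$ for its loads. By \eqref{eq:fit} we have $y_t\le Q_t(r_t)$, so with standard quotas the output is feasible. If costs are also doubly convex, then Lemma~\ref{lem:cost} and the identity $\sum_tr_ty_t=\sum_i\bar r_ix_i$ give
\begin{equation}\label{eq:profit}
\pi\ge\sum_i(\bar p_i-\bar r_i)x_i+\frac1\kappa\sum_i\bar r_ix_i .
\end{equation}

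\subsection*{Properties of Algorithm~\ref{alg}}

\begin{lemma}\label{lem:peel}
Let $T\subseteq R$ be nonempty, with $\rho_t\le r$ for all $t\in T$. If no nonempty subset of $T$ fits at $r$, then
\[
\sum_{t\in T}Q_t(r)<H_d\sum_{i\in U:\;S_i\cap T\ne\emptyset}D_i(\phi(r)).
\]
\end{lemma}
\begin{proof}
Delete the goods of $T$ one at a time, always choosing a good that violates \eqref{eq:fit} for the current set. Add up the violated inequalities. Type $i$ appears once for each good of $S_i\cap T$, with denominators $|S_i\cap T|,\dots,2,1$.
\end{proof}

Call a good \emph{late} if $r_t>\rho_t$, and call a type \emph{late} if $\bar r_i>\bar\rho_i$. An individual late good may sell almost nothing. The next lemma shows that the late goods priced at one clock value can nevertheless be charged, as a group, to the sales made at that value.

\begin{lemma}\label{lem:batch}
For every $r$,
\[
\sum_{t\text{ late}:\;r_t=r}Q_t(r)\le H_d\sum_{i\text{ late}:\;\bar r_i=r}x_i .
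\]
\end{lemma}
\begin{proof}
Let $L$ be the set of goods on the left, and assume that it is nonempty. Then $r>0$, so some iteration raises the clock from a value $r_0<r$ to $r$. Consider $R$ and $U$ at the start of that iteration; we have $L\subseteq R$. Take any $r'<r$ that is at least $r_0$ and at least $\max_{t\in L}\rho_t$. No nonempty subset of $L$ fits at $r'$. Applying Lemma~\ref{lem:peel} and letting $r'\uparrow r$, we get
\[
\sum_{t\in L}Q_t(r)\le H_d\sum_{i\in U:\;S_i\cap L\ne\emptyset}D_i(\phi(r)).
\]
A type in the last sum has no good priced before the clock reaches $r$, and it has a good in $L$. Hence $\bar r_i=r$ and $x_i=D_i(\phi(r))$. Its good in $L$ also shows that $\bar\rho_i<r$, so the type is late.
\end{proof}

This gives a lower bound on the production cost of a competing solution.

\begin{lemma}\label{lem:dual}
Run Algorithm~\ref{alg} with standard quotas. Let $(p^\circ,x^\circ,y^\circ)$ be a routed solution in which each type $i$ receives only goods $t$ with $\rho_t=\bar\rho_i$. Then
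\[
C(y^\circ)\ge\sum_{i\text{ late}}\bar r_i\,(x_i^\circ-H_dx_i).
\]
\end{lemma}
\begin{proof}
For a late good, the definition of $Q_t$ gives $C_t(y_t^\circ)\ge r_ty_t^\circ-r_tQ_t(r_t)$. For the other goods we use $C_t\ge0$. If a late type $i$ receives good $t$ in the routed solution, then $r_t\ge\bar r_i>\bar\rho_i=\rho_t$, so $t$ is late. Therefore
\[
\sum_{t\text{ late}}r_ty^\circ_t\ge\sum_{i\text{ late}}\bar r_ix_i^\circ .
\]
Multiplying Lemma~\ref{lem:batch} by $r$ and summing over the clock values of the tiers gives
$\sum_{t\text{ late}}r_tQ_t(r_t)\le H_d\sum_{i\text{ late}}\bar r_ix_i$. The lemma follows.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:convert}
Suppose that costs are doubly convex. For every routed solution, with profit $\pi^\circ$ and welfare $\SW^\circ$, there is a feasible tiered pricing with
\[
\pi\ge\frac{\pi^\circ}{\kappa H_d}\qquad\text{and}\qquad\SW\ge\frac{\SW^\circ}{\kappa H_d},
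\]
where $\kappa=1$ for limited supply and $\kappa=\frac43$ otherwise.
\end{theorem}
\begin{proof}
Let the routed solution be $(p^\circ,x^\circ,y^\circ)$. Run Algorithm~\ref{alg} with $\rho=p^\circ$ and $k=\infty$, so that $p_t=r_t\ge p_t^\circ$. Lemma~\ref{lem:dual} applies because the routed solution uses only cheapest goods. A type that is not late pays the same price in both solutions, and so has $x_i=x_i^\circ$. By Lemma~\ref{lem:dual} and \eqref{eq:profit},
\[
\sum_i\bar p_ix_i^\circ-C(y^\circ)\le\sum_{i\text{ not late}}\bar p_ix_i+H_d\sum_{i\text{ late}}\bar p_ix_i\le\kappa H_d\,\pi .
\]
The left side is at least $\pi^\circ$, since $\bar p_i\ge\bar p_i^\circ$. By \eqref{eq:value} it is also at least $\SW^\circ-\sum_i\sigma_i(\bar p_i)$. Hence $\SW^\circ\le\sum_i\sigma_i(\bar p_i)+\kappa H_d\pi\le\kappa H_d\SW$.
\end{proof}

A seller with spare capacity does not have to raise her prices at all.

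\begin{theorem}\label{thm:overload}
For every routed solution $(p^\circ,x^\circ,y^\circ)$ there is a tiered pricing, not necessarily feasible, with the same prices and with $y_t\le H_d\,y_t^\circ$ for every good $t$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with $\rho=p^\circ$, $k=\infty$ and the constant quotas $Q_t\equiv H_dy_t^\circ$. It suffices to show that no good is late. Suppose otherwise. Let $z$ be the least release value of a late good, and let $T$ be the set of late goods released at $z$.

Consider the iteration that raises the clock from a value at most $z$ to a value above $z$. At its start, $T$ is exactly the set of unpriced goods with $\rho_t\le z$, and no nonempty subset of $T$ fits at $z$. A type in $U$ has only unpriced goods. If it desires a good of $T$, then $\bar p_i^\circ=z$ and all its cheapest goods under $p^\circ$ lie in $T$. The total demand of these types at price $z$ is therefore at most $\sum_{t\in T}y_t^\circ$. This contradicts the strict inequality in Lemma~\ref{lem:peel}.
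\end{proof}

Both theorems are tight in a simple charging market. Each car is parked for $d$ consecutive slots, and the earliest of the cheapest slots attracts too many of them.

\begin{theorem}\label{thm:tight}
For every $d\ge1$ and $\alpha<H_d$, there is a limited-supply market with $\pi^{\rt}>\alpha\,\SW^{\sv}$. In this market all supplies equal $1$, every $S_i$ is an interval, and all types have the same population, with values uniform on $[0,1]$. Hence the worst-case gap for limited supply is exactly $H_d$, for both profit and welfare. The factor in Theorem~\ref{thm:overload} is also best possible.
\end{theorem}
\begin{proof}
The goods are $1,\dots,n$. For $a=1,\dots,n+d-1$, type $a$ desires $\{a-d+1,\dots,a\}\cap S$ and has demand $D(z)=(1-z)_+/\eps$, where $0<\eps<1$.

Let $u_0=n/(n+d-1)$ and price all goods at $1-\eps u_0$. Give type $a$ an amount of good $t$ equal to the length of $((a-1)u_0,au_0]\cap(t-1,t]$. This uses only desired goods, because $au_0\le a$ and $(a-1)u_0\ge a-d$. Every good sells one unit, so $\pi^{\rt}\ge(1-\eps)n$.

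Now consider a self-service solution. Let $T$ be the set of goods with the lowest price, let $u$ be the demand of one type at that price, and let $t=\min T$. For $j=0,\dots,d-1$, type $t+j$ desires $t$ and at most $j$ other goods of $T$. The load on $t$ is thus at least $uH_d$, so $u\le1/H_d$. No type buys more than $u$, and no value exceeds $1$. Hence $\SW^{\sv}\le(n+d-1)/H_d$. Let $n\to\infty$ and $\eps\to0$. Both gaps follow, since $\pi^{\sv}\le\SW^{\sv}$ and $\pi^{\rt}\le\SW^{\rt}$.

By the same count, any tiered pricing at the price $1-\eps u_0$ puts a load of at least $u_0H_d$ on the earliest good of its first tier, and $u_0\to1$.
\end{proof}

\subsection{Computing Prices for Profit and Welfare Together}
Theorem~\ref{thm:convert} starts from a routed solution. Combining it with an approximation algorithm for routed profit would multiply the two losses. We avoid this by running Algorithm~\ref{alg} directly, with $\rho=0$. Lemma~\ref{lem:dual} then applies to every routed solution, and types that are not late have $\bar r_i=0$. Using \eqref{eq:value} for the second line, we obtain
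\begin{align}
\pi^{\rt}&\le\sum_i\max_z\,(z-\bar r_i)D_i(z)+H_d\sum_i\bar r_ix_i,\label{eq:pidual}\\
\SW^{\rt}&\le\sum_i\sigma_i(\bar r_i)+H_d\sum_i\bar r_ix_i.\label{eq:swdual}
\end{align}
We also need some elementary facts about a single type, which are proved in Appendix~\ref{app:mhr}.

\begin{lemma}\label{lem:mhr}
Let an MHR type have peak $v$, demand $D$ and surplus $\sigma$. Let $\frac32\le k<\infty$, $r\in[0,v]$ and $p=r+(v-r)/k$. Then:
\begin{enumerate}
\item[(a)] $(z-r)D(z)\le k\,(p-r)D(p)$ for all $z\ge0$;
\item[(b)] $\sigma(p)+(p-r)D(p)\ge(1-1/k)\,\sigma(r)$;
\item[(c)] $D(z)\le(1+\ln(z_0/z))\,D(z_0)$ whenever $0<z\le z_0\le v/e$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:peak}
Suppose that costs are doubly convex, and run Algorithm~\ref{alg} with $\rho=0$.
\begin{enumerate}
\item For $k=\infty$, the output has $\SW\ge\SW^{\rt}/(\kappa H_d)$.
\item For MHR demand with uniform peaks and $\frac32\le k<\infty$, the output has
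\[
\pi\ge\frac{\pi^{\rt}}{\max\{k,\ \kappa H_d\}}\qquad\text{and}\qquad
\SW\ge\frac{\SW^{\rt}}{\max\{k/(k-1),\ \kappa H_d\}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $k=\infty$, \eqref{eq:swdual} and \eqref{eq:profit} give $\SW^{\rt}\le\sum_i\sigma_i(\bar p_i)+\kappa H_d\pi$, which proves part 1.

For part 2, let $X=\sum_i(\bar p_i-\bar r_i)x_i$, $Z=\frac1\kappa\sum_i\bar r_ix_i$ and $\Sigma=\sum_i\sigma_i(\bar p_i)$. All three are non-negative. By \eqref{eq:profit}, $\pi\ge X+Z$ and $\SW\ge\Sigma+X+Z$. Since $\bar p_i=\phi(\bar r_i)$, parts (a) and (b) of Lemma~\ref{lem:mhr} turn \eqref{eq:pidual} and \eqref{eq:swdual} into
\[
\pi^{\rt}\le kX+\kappa H_dZ,\qquad \SW^{\rt}\le\frac{k}{k-1}(\Sigma+X)+\kappa H_dZ .\qedhere
\]
\end{proof}

Under the assumptions of part 2, $k=\frac32$ gives the profit factor $\kappa H_d$ for every $d\ge2$. For $d\ge4$ we have $H_d>2$, so $k=2$ gives the factor $\kappa H_d$ for both objectives at once. For limited supply, Theorem~\ref{thm:tight} shows that even unlimited computation cannot improve these worst-case factors.

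\subsection{Comparison with the Best Self-Service Prices}
A seller who cannot route may care more about $\pi^{\sv}$ and $\SW^{\sv}$. With limited supply we can compare to these directly, because the algorithm finds the lowest possible prices.

\begin{lemma}\label{lem:least}
Suppose that supply is limited and $\rho=0$. If $q$ is the price vector of a self-service solution, then $p_t\le\max\{\phi(0),q_t\}$ for every good $t$.
\end{lemma}
\begin{proof}
Suppose that $p_t>z=\max\{\phi(0),q_t\}$, and let $r=\phi^{-1}(z)<r_t$. Consider the start of the iteration that raises the clock from a value at most $r$ to a value above $r$. Then $t\in R$, and no nonempty set fits at $r$.

Let $T$ be the set of goods in $R$ that are cheapest under $q$. Their $q$-price is at most $z$. Every $i\in U$ has $S_i\subseteq R$. So if $S_i$ meets $T$, then under $q$ type $i$ divides a demand of at least $D_i(z)$ equally over $S_i\cap T$. Since $q$ respects the supplies, $T$ fits at $r$, a contradiction.
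\end{proof}

\begin{theorem}\label{thm:limited}
Suppose that supply is limited, and run Algorithm~\ref{alg} with $\rho=0$. For $k=\infty$, the output has welfare $\SW^{\sv}$. For MHR demand with uniform peaks and $k=\frac32$, it has profit at least $\frac23\pi^{\sv}$.
\end{theorem}
\begin{proof}
Let $q$ be the prices of a self-service solution. For $k=\infty$, Lemma~\ref{lem:least} gives $p\le q$. Every type then buys at least as much as under $q$, and there are no costs. Together with Lemma~\ref{lem:tiers}, this proves the first claim.

For $k=\frac32$ we have $\frac23V\le\bar p_i\le\max\{\frac23V,\bar q_i\}$. If $\bar q_i\ge\frac23V$, then $\bar p_ix_i\ge\frac23VD_i(\bar q_i)\ge\frac23\bar q_iD_i(\bar q_i)$. Otherwise $\bar p_i=\frac23V$, and Lemma~\ref{lem:mhr}(a) with $r=0$ again gives $\bar p_ix_i\ge\frac23\bar q_iD_i(\bar q_i)$. Now sum over $i$.
\end{proof}

With production costs, the seller has another option. She can sell some goods at a loss, in order to draw away buyers who would overload other goods. Choosing these goods is hard, and as a result the harmonic factor persists even against the self-service optimum.

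\begin{theorem}\label{thm:hard1}
Fix $d\ge5$. For doubly convex costs with supply caps, it is NP-hard to approximate $\pi^{\sv}$ or $\SW^{\sv}$ within any constant factor less than
\[
H_d-\frac{H_d^2}{4(d-3)} .
\]
This holds even if the values of every type are uniform on $[0,1]$ and every cost has the form $C_t(y)=a_ty^2$ with $a_t\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. For MHR demand with uniform peaks, Theorem~\ref{thm:peak} matches this bound up to a factor $\frac43+o(1)$.

\section{Implementing the Procedure Efficiently}\label{sec:eff}
We assume that $D_i$ and $Q_t$ can be evaluated; the latter is a one-dimensional concave maximization. To find the largest fitting set at $r$, start with all released goods in $R$ and repeatedly delete a good that violates \eqref{eq:fit}. No member of a fitting set is ever deleted, since its load in any superset is within its quota. This test takes $O(n^2|B|)$ operations. For fixed $R$ and $U$, a set that fits at $r$ also fits at every larger value, so line 3 is a binary search.

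To make the search finite, restrict the clock to the multiples of $\delta$ in $[0,V]$, together with $V$ and the release values. The whole run then uses $O(n\log(n+V/\delta))$ tests. Feasibility, \eqref{eq:profit} and Theorem~\ref{thm:overload} are unaffected.

Suppose that every $D_i$ is $\Lambda$-Lipschitz. In the proof of Lemma~\ref{lem:batch}, take $r'$ to be the grid point before $r$, instead of passing to the limit. Then $D_i(\phi(r'))\le x_i+\Lambda\delta$. Also $rQ_t(r)\le rQ_t(r')+\delta Y_t$, because $r\mapsto rQ_t(r)$ is $Y_t$-Lipschitz. So Lemma~\ref{lem:dual} holds with an additive error of at most $\delta(\sum_tY_t+H_dV\Lambda|B|)$. In Lemma~\ref{lem:least}, rounding $r$ up to the grid adds at most $\delta$ to the bound. All the guarantees above therefore hold with additive error $\eps$, in time polynomial in $n$, $|B|$ and the logarithms of $V$, $\Lambda$, $\sum_tY_t$ and $1/\eps$.

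\section{Relaxing the Assumptions}

\subsection{Unequal Peaks}
Let $\Delta$ be the ratio of the largest peak to the smallest. A price floor can be imposed on a tiered pricing without changing its tiers. For this reason the dependence on $\Delta$ is only additive.

\begin{theorem}\label{thm:delta}
For MHR demand and doubly convex costs, there is a feasible tiered pricing with
\[
\pi\ge\frac{\SW^{\rt}}{\kappa\,(H_d+\ln\Delta+3)} .
\]
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with $\rho=0$ and $k=\infty$. For $z\ge0$, keep the tiers and replace each $p_t$ by $\max\{p_t,z\}$. Let $P(z)$ be the total payment. No load increases, so the new pricing is feasible, and by Lemma~\ref{lem:cost} its profit is at least $P(z)/\kappa$.

Put $z_0=V/(e\Delta)$, and let $A$ be the maximum of $P$ on $\{0\}\cup[z_0,V]$. Define $E(z)=\sum_{i:\,\bar p_i\le z}D_i(z)$, so that $zE(z)\le P(z)$. For $0<z\le z_0$, Lemma~\ref{lem:mhr}(c) gives $E(z)\le(1+\ln(z_0/z))E(z_0)$. Therefore
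\[
\sum_i\sigma_i(\bar p_i)=\int_0^VE(z)\,dz\le2z_0E(z_0)+A\ln\frac V{z_0}\le(3+\ln\Delta)A .
\]
By \eqref{eq:swdual}, $\SW^{\rt}\le(3+\ln\Delta)A+H_dP(0)\le(H_d+\ln\Delta+3)A$.
\end{proof}

Since $P(sz)\ge sP(z)$ for $s\in[0,1]$, a geometric grid of floors finds such a pricing up to a factor $1+\eps$.

\subsection{General Convex Costs}
With general convex costs, equally priced goods can have very different profit margins. The gap then becomes linear in $d$.

\begin{theorem}\label{thm:convex}
For convex costs, $\pi^{\sv}\ge\pi^{\rt}/(ed)$ and $\SW^{\sv}\ge\SW^{\rt}/(ed)$. For each objective, prices meeting the bound can be found in polynomial time from the solutions of $n$ single-good problems.
\end{theorem}
\begin{proof}
Fix one of the two objectives. Consider the market in which only good $t$ is offered, so that its demand is $D^t=\sum_{i:\,t\in S_i}D_i$. Let $f_t\ge0$ be the optimum of this market, and let $q_t$ be the highest optimal price in $[0,V]$.

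In any routed solution we have $D^t(p_t^\circ)\ge y_t^\circ$, so some price $z\ge p_t^\circ$ has $D^t(z)=y_t^\circ$. In the single-good market, $z$ sells the same quantity, at no lower a price, to the highest-valued buyers who desire $t$. The routed optimum is therefore at most $\sum_tf_t$.

Let $a_t$ be the average cost of producing $D^t(q_t)$, or $0$ if this quantity is zero. We claim that $a_t\le q_t$. For profit this follows from $f_t\ge0$. For welfare, suppose that $q_t<a_t$. A slightly higher price loses only buyers of value below $a_t$, and by convexity it saves at least $a_t$ per unit. This contradicts the choice of $q_t$. We can thus write $f_t=\sum_{i:\,t\in S_i}f_{it}$ with $f_{it}\ge0$. Here $f_{it}=(q_t-a_t)D_i(q_t)$ for profit, and we add $\sigma_i(q_t)$ for welfare.

Open each good independently with probability $1/d$. Price each open good at $q_t$, and the others at $V$. The load on $t$ is at most $D^t(q_t)$, so it is within the supply and has average cost at most $a_t$. If we charge $a_t$ per unit, every sale contributes a non-negative amount. The objective is thus at least
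\[
\sum_i\sum_{t\in S_i}f_{it}\cdot\mathbf 1[\,t\text{ is the only open good in }S_i\,].
\]
Each indicator has mean at least $\frac1d(1-\frac1d)^{d-1}>\frac1{ed}$. The method of conditional expectations, applied to this sum, makes the choice deterministic.
\end{proof}

The single-good problems can be solved to any fixed accuracy on a geometric grid of quantities. Indeed, selling a fraction $s$ of the optimal quantity keeps the price at or above the average cost, and retains at least $sf_t$. The next theorem, proved in Appendix~\ref{app:hard}, shows that little more is possible.

\begin{theorem}\label{thm:hard2}
Consider markets with linear costs, supply caps, linear inverse demand functions and uniform peaks.
\begin{enumerate}
\item For every $d$ and $\alpha<d$, some such market has $\pi^{\rt}>\alpha\,\SW^{\sv}$.
\item If $d$ is unrestricted, then for every $\eps>0$ it is NP-hard to approximate $\pi^{\sv}$ or $\SW^{\sv}$ within $n^{1-\eps}$.
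\end{enumerate}
\end{theorem}

\subsection{Other Ways of Breaking Ties}
Suppose instead that each buyer breaks ties by a personal ranking of the goods, drawn independently of her value from a fixed distribution. For limited supply, the next result shows that no such distribution has a smaller worst-case gap than the uniform one, and that none has a gap above $d$.

\begin{proposition}
\begin{enumerate}
\item Theorem~\ref{thm:convert} holds with singleton tiers if $H_d$ is replaced by $d$. The resulting prices create no ties, so they work under every tie-breaking rule.
\item For every distribution over rankings of $d$ goods, the worst-case gap of limited-supply markets on these goods is at least $H_d$. For a single fixed ranking it is $d$.
\end{enumerate}
\end{proposition}
\begin{proof}
For part 1, change the algorithm so that it waits until a singleton fits and makes that singleton the next tier. If no singleton in $T$ fits, adding the violated inequalities gives the conclusion of Lemma~\ref{lem:peel} with $d$ in place of $H_d$. The rest of the proof is unchanged.

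For part 2, take one type that desires all $d$ goods and has demand $(1-z)_+/\eps$. Let $T_d=S$. For $j=d,\dots,1$, choose $t_j\in T_j$ that is ranked first within $T_j$ with probability at least $1/j$. Give it supply $1/j$, and let $T_{j-1}=T_j\setminus\{t_j\}$. For any prices, let $j$ be the largest index for which $t_j$ is cheapest. All cheapest goods then lie in $T_j$, so $t_j$ receives at least a $1/j$ share of the demand. Hence at most one unit is sold. A routed solution sells $H_d$ units at price $1-\eps H_d$. For a single fixed ranking, use unit supplies: only one good ever sells, whereas routing sells $d$ units.
\end{proof}

\section{Conclusion}
In large markets with uniform valuations, the ability to direct indifferent buyers is worth a factor of exactly $H_d$ in the worst case under limited supply, $\Theta(\log d)$ under doubly convex costs, and $\Theta(d)$ under general convex costs. We have not determined whether the constants $\frac43$ and $e$ in the last two upper bounds can be replaced by $1$. Our lower bounds use exact indifference and the obligation to serve all demand. It would be interesting to know how quickly they weaken when buyers have small idiosyncratic preferences, or when a small fraction of them may be turned away.

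\appendix

\section{Proofs of the Complexity Results}\label{app:hard}

\subsection*{Proof of Theorem~\ref{thm:hard1}}
We use the following theorem of Dinur, Guruswami, Khot and Regev~\cite{DGKR}. For every $q\ge3$ and $\xi>0$, given a $q$-uniform hypergraph with vertex weights summing to $1$, it is NP-hard to distinguish whether the minimum weight of a vertex cover is at most $\frac1{q-1}+\xi$ or at least $1-\xi$. Take $q=d-1$ and $\xi$ small. Then, for a rational constant $\tau>0$, it is NP-hard to distinguish minimum weight at most $\tau$ from minimum weight at least $(d-3)\tau$.

\medskip\noindent\textbf{The market.}
Let the hypergraph have vertex set $W$, weights $w_v$ and $m\ge1$ edges. Fix a small rational $\eps>0$, and set
\[
\eta=\frac{H_d}{4(d-3)},\qquad M=\frac{d^2m}{\eps},\qquad N=\left\lceil\frac{M|W|+d^2m}{\eps^2}\right\rceil .
\]
There are $N$ \emph{slots} arranged in a cycle, each with supply $1$ and zero cost. Let $A$ be a fixed block of $d$ consecutive slots. Each vertex $v$ is also a good, with unlimited supply and cost
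\[
C_v(y)=\frac{\eta N}{\tau}\,w_v\left(\frac yM\right)^2 .
\]
A type of \emph{size} $\mu$ has demand $\mu(1-z)_+/\eps$. There are three kinds of types.
\begin{itemize}
\item For each of the $N$ blocks of $d$ consecutive slots, a \emph{window} type of size $1$ desires that block.
\item For each slot $t\in A$ and each edge $h$, an \emph{edge} type of size $d$ desires $\{t\}\cup h$.
\item For each vertex $v$, a \emph{captive} type of size $M$ desires only $v$.
\end{itemize}
Every type desires at most $d$ goods, and the market has polynomial size. The edge and captive types have total population at most $\eps N$. Define the \emph{level} of a good to be $u_t=(1-p_t)_+/\eps$. A type of size $\mu$ buys $\mu$ times the highest level in its set, divided equally among the goods at that level.

\medskip\noindent\textbf{A light cover gives high profit.}
Suppose that some cover has weight at most $\tau$. Give the slots level $1$, the vertices of the cover level $1+\eps$, and the other vertices level $0$. Edge types then buy no slots, so every slot has load exactly $1$, at price $1-\eps$. A vertex of the cover has load at most $(M+d^2m)(1+\eps)=M(1+\eps)^2$, and the other vertices have none. Hence
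\[
\pi^{\sv}\ge N\bigl(1-\eps-\eta(1+\eps)^4\bigr).
\]

\noindent\textbf{Without a light cover, welfare is low.}
Suppose that every cover has weight at least $(d-3)\tau$. Consider a self-service solution. Let $u$ be the highest level of a slot, and let $T$ be the set of slots at level $u$. No value exceeds $1$, so
\[
\SW\le Nu+\eps N-C(y).
\]
We claim that $\SW\le N(1/H_d+\eps)$. This is immediate if $u\le1/H_d$, so assume that $u>1/H_d$.

First, $T$ meets $A$. Otherwise, the first slot of $T$ after $A$ is preceded by $d-1$ slots outside $T$. As in Theorem~\ref{thm:tight}, the $d$ window types that desire it give it a load of at least $uH_d>1$, which is infeasible.

Fix $t\in T\cap A$. If all the vertices of some edge $h$ had level below $u$, then the type desiring $\{t\}\cup h$ would put a load of $du>1$ on $t$. So the vertices of level at least $u$ form a cover. Each of them sells at least $Mu$ to its captive type. Therefore $C(y)\ge\eta N(d-3)u^2=NH_du^2/4$. The claim follows, because $u-H_du^2/4\le1/H_d$ for all $u$.

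Since $\pi^{\sv}\le\SW^{\sv}$, both bounds apply to both objectives. Their ratio tends to $(1-\eta)H_d$ as $\eps\to0$. \qed

\subsection*{Proof of Theorem~\ref{thm:hard2}}
Let $G$ be a graph on $\{1,\dots,n\}$ with independence number $\iota(G)$. Fix $0<\xi\le\frac12$, and put $K=\lceil4n/\xi\rceil$ and $\delta_t=K^{t-2n-1}$. Good $t$ has supply $K^t$ and cost $C_t(y)=(1-K^{-t})y$. Type $t$ desires good $t$ and every neighbor $s>t$ of $t$. Its inverse demand is $1-\delta_tx/K^t$ on $[0,2nK^t]$, so
\[
D_t(z)=K^t\min\{(1-z)_+/\delta_t,\ 2n\}.
\]
We use two estimates. Apart from type $t$, only types $s<t$ can desire good $t$, and
\begin{equation}\label{eq:small}
\text{the types $s<t$ have total population at most }4nK^{t-1}\le\xi K^t.
\end{equation}
Also $\delta_n\le\xi K^{-t}$ for every $t$. So at any price of at least $1-\delta_n$, good $t$ earns at least $(1-\xi)K^{-t}$ per unit. We claim that
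\begin{equation}\label{eq:is}
(1-\xi)^2\,\iota(G)\le\pi^{\sv}\le\SW^{\sv}\le\iota(G)+2\xi n .
\end{equation}

For the lower bound, let $I$ be an independent set. Price each $t\in I$ at $1-(1-\xi)\delta_t$, and all other goods at $1$. Each type $t\in I$ then buys $(1-\xi)K^t$ units, all of good $t$. By \eqref{eq:small} no supply is exceeded, and each good in $I$ earns at least $(1-\xi)^2$.

For the upper bound, consider a self-service solution. No value exceeds $1$, so $\SW\le\sum_tK^{-t}y_t$. Call $t$ \emph{busy} if type $t$ buys at least $\xi K^t$ units of good $t$. A busy good contributes at most $1$ to the sum, and by \eqref{eq:small} any other good contributes at most $2\xi$. A busy good receives at least a $1/n$ share of the demand of its own type. Hence $\xi K^t\le D_t(p_t)\le nK^t$, which means that
\[
\xi\delta_t\le1-p_t\le n\delta_t .
\]
If $t<s$ were adjacent and both busy, then $1-p_s\ge\xi K\delta_t>n\delta_t\ge1-p_t$. Type $t$ would strictly prefer $s$ to $t$, a contradiction. So the busy goods form an independent set, which proves \eqref{eq:is}.

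For part 1, let $G$ be the complete graph on $n=d$ vertices, and price every good at $1-(1-\xi)\delta_n$. Type $n$ demands $(1-\xi)K^n$. Every type $t<n$ demands $2nK^t$, because $(1-\xi)K\ge2n$. Route $K^t$ units of each type $t<n$ to good $t$, and all other demand to good $n$. This is feasible by \eqref{eq:small}. Thus $\pi^{\rt}\ge(1-\xi)^2d$, whereas $\SW^{\sv}\le1+2\xi d$. Let $\xi\to0$.

For part 2, take $\xi=1/(2n)$. All numbers have polynomially many bits, and by \eqref{eq:is} both optima lie between $\iota(G)/4$ and $2\iota(G)$. Zuckerman~\cite{Zuc} proved that, for every $\eps>0$, it is NP-hard to approximate $\iota(G)$ within $n^{1-\eps}$. The claim follows. \qed

\section{Properties of MHR Functions}\label{app:mhr}

\begin{proof}[Proof of Lemma~\ref{lem:mhr}]
For $s\ge0$, let $F(s)=D(ve^{-s})$. This is the upper boundary of the convex set $\{(s,x):\ln\lambda(x)+s\ge\ln v\}$. So $F$ is concave and non-decreasing, and $F(0)=0$. In particular $F(s)/s$ is non-increasing. Part (c) follows, because
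\[
\frac{\ln(v/z)}{\ln(v/z_0)}=1+\frac{\ln(z_0/z)}{\ln(v/z_0)}\le1+\ln(z_0/z).
\]

Parts (a) and (b) are trivial if $r=v$. Otherwise, let $g(s)=D(r+(v-r)e^{-s})$. This is the composition of $F$ with the concave, increasing function $s\mapsto-\ln\bigl((r+(v-r)e^{-s})/v\bigr)$. Hence $g$ is also concave and non-decreasing, with $g(0)=0$. Put $s_0=\ln k$. Then $g(s_0)=D(p)$ and $s_0\ge\ln\frac32>1/e$.

For (a), it suffices to consider $z=r+(v-r)e^{-s}$ with $s\ge0$, since the left side is not positive for other $z$. We have $g(s)\le g(s_0)\max\{1,s/s_0\}$ and $se^{-s}\le1/e<s_0$. Thus
\[
(z-r)D(z)=(v-r)e^{-s}g(s)\le(v-r)g(s_0)=k(p-r)D(p).
\]

For (b), let $b=g(s_0)/s_0$. By concavity, $g(s)\ge bs$ for $s\le s_0$ and $g(s)\le bs$ for $s\ge s_0$. Write $J=\sigma(p)+(p-r)D(p)$. Substituting $z=r+(v-r)e^{-s}$ gives
\begin{align*}
\frac J{v-r}&=\int_0^\infty e^{-s}g(\min\{s,s_0\})\,ds\ge b\,(1-e^{-s_0})=b\,(1-1/k),\\
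\frac{\sigma(r)-J}{v-r}&=\int_{s_0}^\infty e^{-s}\bigl(g(s)-g(s_0)\bigr)\,ds\le b\,e^{-s_0}=b/k .
\end{align*}
Therefore $\sigma(r)-J\le J/(k-1)$, which is (b).
\end{proof}

\end{document}
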